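\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\osc}{osc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Single-agent estimates for particle MFGs]{Single-agent estimates for the particle approximation of one-dimensional mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

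\begin{abstract}
Di Francesco, Duisembay, Gomes, and Ribeiro approximate the one-dimensional mean-field planning problem by $N$ ordered particles, and they show that certain sums over all the gaps are convex in time. We ask what holds for a single gap, and we answer for the quadratic Hamiltonian.
First, we show that each term of these sums is convex if and only if the discrete pressure is concave at the initial and terminal times, and we identify exactly the couplings for which this criterion is valid.
Next, for arbitrary data, we prove that the congestion cost of each gap is Lipschitz in time and that each trajectory is $C^{1,1/2}$, with interior bounds independent of $N$ and of the data. The coupling need not be a power, and the potential need not be concave or small. The Lipschitz bound is sharp. It replaces the Aronson--B\'enilan inequality, which fails for this system.
Finally, we pass to the limit and obtain concavity and regularity results for the planning problem.
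\end{abstract}

\maketitle

\section{Introduction}

A mean-field game (MFG) describes a large population of interchangeable agents, each of whom pays a cost that depends on the distribution of the others \cite{HMC,LL}. In the planning problem, this distribution is prescribed at both ends of the time interval. We work on $\Omega=\R$ or $\Omega=\T$, with the quadratic Hamiltonian.

\begin{prob}\label{prob:mfg}
Given a coupling $g$, a potential $V$, and probability distributions $m_0,m_T$, find $(u,m)$ such that
\[
-u_t+\tfrac12u_x^2+V=g(m),\qquad m_t-(mu_x)_x=0,\qquad m(\cdot,0)=m_0,\quad m(\cdot,T)=m_T.
\]
\end{prob}

Set $G(r)=\frac1r\int_0^rg$, $W(\xi)=G(1/\xi)$, and $B(r)=\int_0^rsg'(s)\,ds$. On $\R$, the variational form of Problem \ref{prob:mfg} is the minimization of
\begin{equation}\label{eq:J}
\J(X)=\int_0^T\!\!\int_0^1\Big(\tfrac12X_t^2+W(X_z)-V(X,t)\Big)dz\,dt
\end{equation}
over $X\in H^1(0,T;L^2(0,1))$ with given endpoints. Here, $X(\cdot,t)$ is the left-continuous quantile function of $m(\cdot,t)$, and $X_z$ is its almost everywhere derivative. In \cite{DDGR}, Di Francesco, Duisembay, Gomes, and Ribeiro replaced \eqref{eq:J} by
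\[
\J_N=\frac1N\sum_{i=1}^N\int_0^T\Big(\tfrac12\dot x_i^2+G(R_i)-V(x_i,t)\Big)dt,\qquad R_i=\frac1{N(x_i-x_{i-1})}.
\]
On $\T$, one sets $x_{i+N}=x_i+1$. On $\R$, one sets $x_0=-\infty$, $x_{N+1}=+\infty$, and $R_i=0$ unless $2\le i\le N$. We call $p_i=B(R_i)$ the \emph{pressure}. The minimizers of $\J_N$ and the Nash equilibria of the associated game share the following optimality conditions.

\begin{prob}\label{prob:ode}
Find $C^2$ curves $x_i$ on $(0,T)$, with $x_{i-1}<x_i$, such that
\[
\ddot x_i=N(p_{i+1}-p_i)-V_x(x_i,t),\qquad i=1,\dots,N.
\]
\end{prob}

For $V=0$ and $U$ convex, it is proved in \cite[Theorem 1.5]{DDGR} that
\begin{equation}\label{eq:dc}
t\mapsto\sum_iU(R_i)(x_i-x_{i-1})\quad\text{is convex}.
\end{equation}
This is the particle version of the displacement convexity found in \cite{GS}, and it gives $L^p$ bounds for the density. However, it concerns the whole population, whereas an agent sees only the two gaps next to it. Without coupling, each term of \eqref{eq:dc} is convex, which is the mechanism behind McCann's theorem \cite{McC}. Hence, we ask: \emph{when does \eqref{eq:dc} hold term by term, and what control on a single gap remains, uniformly in $N$, when it does not?}

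For Problem \ref{prob:mfg}, bounds for the density were obtained in \cite{BFG,LS,Por}, and Sobolev estimates in \cite{GMST}. In one dimension, with $V=0$, Cardaliaguet, Munoz, and Porretta \cite{CMP} proved that the density is continuous. For $g(m)=m^\theta$ and nondegenerate data that are positive on a single interval, they proved H\"older continuity. In that setting, Munoz \cite{Mun} showed that $m^\theta$ is Lipschitz. For Problem \ref{prob:ode}, we know of no earlier pointwise derivative bound that is uniform in $N$ for general data. The closest result is due to Di Francesco and Matthes \cite{DM}. They proved the Aronson--B\'enilan inequality $N^2R_i(p_{i+1}-2p_i+p_{i-1})\ge-C/t$ for the same discretization of the porous medium equation. No such inequality holds here; see Remark \ref{rem:AB}.

Our standing assumptions are the following.
\begin{itemize}
\item[(A1)] $g\in C([0,\infty))\cap C^\infty((0,\infty))$, $g(0)=0$, and there are positive constants $\theta_k$ such that $0<\theta_0g\le rg'$ and $|r^kg^{(k)}|\le\theta_kg$ for $r>0$ and $k\ge1$.
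\item[(A2)] $V$, $V_x$, and $V_{xx}$ are continuous on $\Omega\times[0,T]$, and $|V_{xx}|\le\Lambda$.
\end{itemize}
For example, (A1) holds for $r^\theta$ with $\theta>0$, for sums of such powers, and for $r\log(1+r)$. Let $\Gamma=g\circ B^{-1}$, so that $g(R_i)=\Gamma(p_i)$. The first result involves one more condition.
\begin{itemize}
\item[(A3)] $\Gamma'''>0$, and $-\Gamma''/\Gamma'''$ is concave on $(0,\infty)$.
\end{itemize}
Every power satisfies (A3), because the quotient is then linear. On $\R$, we say that the pressure is \emph{concave} if $p_{i-1}+p_{i+1}\le2p_i$ for $2\le i\le N$.

\begin{thm}\label{thm:term}
Let $\Omega=\R$ and $V=0$, and assume (A3). For a solution of Problem \ref{prob:ode} that is continuous and strictly ordered on $[0,T]$, the following are equivalent:
\begin{itemize}
\item[(a)] the pressure is concave at $t=0$ and at $t=T$;
\item[(b)] the pressure is concave at every time;
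\item[(c)] for $2\le i\le N$, the gap $x_i-x_{i-1}$ is concave in time;
\item[(d)] for $2\le i\le N$ and every convex $U$ with $U(0)=0$, the term $U(R_i)(x_i-x_{i-1})$ is convex in time.
\end{itemize}
If (A3) fails, then (a) does not imply (d), already for $N=4$.
\end{thm}

The second result requires nothing of the data, and it does not use (A3).

\begin{thm}\label{thm:main}
There is a constant $C$, depending only on $g$, such that every solution of Problem \ref{prob:ode}, on $\R$ or on $\T$, satisfies
\begin{equation}\label{eq:sup}
g(R_i(t))\le C\,\mathcal M(t),\qquad \mathcal M(t)=1+\Lambda+t^{-2}+(T-t)^{-2}.
\end{equation}
Moreover, suppose that $\Lambda\tau^2\le1$ and that $\max_ig(R_i)\le M$ on $[t_0-2\tau,t_0+2\tau]\subset(0,T)$. Set $K=M/\tau$. Then, for $s,t\in[t_0-\tau,t_0+\tau]$ and $j>i$,
\begin{align}
\Big|\frac d{dt}g(R_i(t))\Big|&\le CK,\label{eq:lip}\\
|g(R_i(t))-g(R_j(t))|&\le C\big(K(x_j(t)-x_{i-1}(t))\big)^{2/3},\label{eq:hol}\\
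\Big|\dot x_i(t)-\dot x_i(s)+\int_s^tV_x(x_i(r),r)\,dr\Big|&\le C(K|t-s|)^{1/2}.\label{eq:traj}
\end{align}
\end{thm}

Estimates \eqref{eq:lip} and \eqref{eq:hol} are sharp for every power coupling. Namely, $g$ cannot be replaced by $g^\beta$ with $\beta<1$ in \eqref{eq:lip}, and the exponent $2/3$ cannot be increased. Letting $N\to\infty$, we obtain a statement that allows for nonhomogeneous couplings and for potentials.

\begin{cor}\label{cor}
Let $X$ minimize \eqref{eq:J}, with finite value, and let $m(\cdot,t)$ be the distribution with quantile function $X(\cdot,t)$.
\begin{itemize}
\item[(i)] For $0<t<T$, the distribution $m(\cdot,t)$ has a continuous density, and
\[
|g(m(x,t))-g(m(y,t))|\le C\mathcal M(t)|x-y|^{2/3}.
\]
For each $z\in(0,1)$, the map $t\mapsto g(m(X(z,t),t))$ is locally Lipschitz, with derivative bounded by $C\mathcal M(t)^{3/2}$.
\item[(ii)] Let $V=0$ and assume (A3). If $m(\cdot,t)$ is a density supported on an interval where $g(m(\cdot,t))$ is concave, for $t=0$ and $t=T$, then the same is true for every $t$.
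\end{itemize}
\end{cor}

Part (ii) is the planning counterpart of the concavity theorem of B\'enilan and V\'azquez for the porous medium equation \cite{BV}.

In Section \ref{sec:pre}, we derive the equation for the pressure, and in Section \ref{sec:term}, we prove Theorem \ref{thm:term}. Theorem \ref{thm:main} occupies Sections \ref{sec:loc}--\ref{sec:unif}. The idea is that a gap with small pressure keeps a comparatively small pressure either throughout its past or throughout its future. It therefore acts as a slit in the mass-time plane, like the contact set in the thin obstacle problem \cite{AC}. We control the growth away from this slit with a supersolution built from the conserved quantities. Section \ref{sec:lim} contains the proof of Corollary \ref{cor} and the example that shows sharpness.

\section{The pressure equation}\label{sec:pre}

In this section, we fix the notation and check that minimizers solve Problem \ref{prob:ode}. The letters $C$ and $c$ denote positive constants that may change from line to line, and $f_1\approx f_2$ means $cf_1\le f_2\le Cf_1$.

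Set $\psi=\Gamma'$ and $a=-\Gamma''$. At $p=B(r)$, we have $\psi=1/r$, $a=1/(r^3g')$, and $p\frac d{dp}=\frac B{r^2g'}\,r\frac d{dr}$. Because $rg=B+\int_0^rg$, Assumption (A1) gives $crg\le B\le rg$. Hence, there are constants $\sigma\in(0,1)$ and $\sigma_k$ such that
\begin{equation}\label{eq:Gam}
\sigma\Gamma\le p\psi\le\Gamma,\qquad p^2a\ge\sigma\Gamma,\qquad|p^k\Gamma^{(k)}|\le\sigma_k\Gamma.
\end{equation}
We use the following consequences without further comment:
\[
\mu^\sigma\Gamma(p)\le\Gamma(\mu p)\le\mu\Gamma(p)\quad(\mu\ge1),\qquad\sigma\le-p\psi'/\psi\le C.
\]

Let $h=1/N$, let $\Delta_hp_i=(p_{i+1}-2p_i+p_{i-1})/h^2$, and let $\xi_i=N(x_i-x_{i-1})$. Subtracting consecutive equations in Problem \ref{prob:ode}, we get, for each bounded gap,
\begin{equation}\label{eq:gap}
\ddot\xi_i+b_i\xi_i=\Delta_hp_i,\qquad\xi_i=\psi(p_i).
\end{equation}
Here, $b_i(t)$ is the mean of $V_{xx}$ over the gap, so $|b_i|\le\Lambda$.

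We repeatedly use Schwarz's criterion: if $f$ and $k$ are continuous, and $\liminf_{s\to0}s^{-2}(f(t+s)+f(t-s)-2f(t))\ge k(t)$ for every $t$, then $f''\ge k$ in distributions.

\begin{lem}\label{lem:exist}
Suppose that $\Lambda T^2\le1$ and that the initial and terminal data satisfy $\xi_i\ge\xi_*>0$. Then, $\J_N$ has a unique minimizer. It solves Problem \ref{prob:ode}, and $\xi_i\ge\frac67\xi_*$.
\end{lem}

\begin{proof}
Replace $W$ on $(-\infty,\xi_*/2]$ by its tangent line at $\xi_*/2$. The new functional is at most $\J_N$. By Poincar\'e's inequality, it is coercive and strictly convex on $H^1$ curves with the given endpoints. Its minimizer satisfies the first equation in \eqref{eq:gap}, where $p_i$ is now a positive nonincreasing function of $\xi_i$. Thus, $\Delta_hp_i\le0$ whenever $\xi_i$ is the smallest gap. Consequently, $f=\max_i(\xi_*-\xi_i)_+$ vanishes at $0$ and $T$ and satisfies $f''\ge-\Lambda(\xi_*+\max f)$. This gives $\max f\le(\xi_*+\max f)/8$, that is, $f\le\xi_*/7$. Hence, the minimizer stays where $W$ was not modified.
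\end{proof}

For general $T$, a minimizer with finite action is strictly ordered at almost every time. Applying the lemma on short subintervals, we see that it solves Problem \ref{prob:ode}.

\section{Displacement convexity term by term}\label{sec:term}

Here, we prove Theorem \ref{thm:term}. We use two classical ideas: the convexity of quasi-arithmetic means \cite[\S3.16]{HLP} and invariant convex sets for monotone operators \cite{Bre}.

\begin{proof}[Proof of Theorem \ref{thm:term}]
By \eqref{eq:gap}, (b) and (c) are equivalent. If $U$ is convex and $U(0)=0$, then $\xi U(1/\xi)$ is convex and nonincreasing, so (c) implies (d). For the converse, take $U(r)=(kr-1)_+$ with $k$ large, so that $\xi U(1/\xi)=(k-\xi)_+$. Clearly, (b) implies (a). None of these implications uses (A3).

Next, we restate (A3). Let $P=\psi^{-1}$ and $f=-\Gamma'''/\Gamma''$, and define the mean
\[
\mathfrak m(\xi,\xi')=\psi\big(\tfrac12(P(\xi)+P(\xi'))\big).
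\]
Let $(\xi,\xi')$ move with constant velocity. Denote by $w,w'$ the derivatives of $p=P(\xi)$ and $p'=P(\xi')$. Differentiating $2P(\mathfrak m)=p+p'$ twice, we find
\begin{equation}\label{eq:mean}
P'(\mathfrak m)\,\ddot{\mathfrak m}=\frac{f(p)w^2+f(p')w'^2}2-f\Big(\frac{p+p'}2\Big)\Big(\frac{w+w'}2\Big)^2.
\end{equation}
Because $P'<0$, the mean is concave if $(p,w)\mapsto f(p)w^2$ is convex. The latter property is equivalent to (A3). Indeed, it forces $f\ge0$. If $f$ had a zero, the convex function would be constant on one vertical line, and hence on all of them. Then, $\psi$ would be affine, which is impossible. For $f>0$, the Hessian is nonnegative exactly when $(1/f)''\le0$.

Now, assume (A3) and (a). Let $\mathcal C\subset\R^N$ be the set of configurations with concave pressure whose gaps are no smaller than the smallest gap in the data. Concavity of the pressure reads $\xi_i\le\mathfrak m(\xi_{i-1},\xi_{i+1})$, with $\xi_1=\xi_{N+1}=\infty$. The function $\mathfrak m(\infty,\cdot)$ is concave, being a limit of concave functions. Thus, $\mathcal C$ is closed and convex.

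The system has the form $\ddot x=\nabla\cW(x)$, where $\cW=\sum_iG(R_i)$ is convex. The flow $\dot y=-\nabla\cW(y)$ preserves $\mathcal C$. Indeed, along this flow, $w_i=\Delta_hp_i$ satisfies
\[
\dot\xi_i=-w_i,\qquad\dot w_i=\Delta_h\big(w/a(p)\big)_i,\qquad2\le i\le N,
\]
with $w/a(p)$ extended by zero. The second system is linear and cooperative. Hence, $w\le0$ persists, and the gaps do not decrease.

Fix $t$, and let $y$ be the projection of $x=x(t)$ onto $\mathcal C$. The invariance gives $\langle x-y,\nabla\cW(y)\rangle\ge0$. By monotonicity, $\langle x-y,\ddot x\rangle\ge0$. The function $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ is convex, with gradient $x-y$ at $x$. Thus, $t\mapsto\operatorname{dist}(x(t),\mathcal C)^2$ is convex by Schwarz's criterion. It vanishes at $0$ and $T$, which proves (b).

Finally, suppose that (a) implies (b) for $N=4$ and all $T$. For fixed data, Lemma \ref{lem:exist} bounds the accelerations independently of $T$. Hence, $x(T/2)$ tends to the midpoint of the data as $T\to0$, and concavity of the pressure is preserved by taking midpoints. The pressure $(0,p,\frac{p+p'}2,p',0)$ is concave whenever $\frac13<p/p'<3$. Therefore, $\mathfrak m$ is locally concave on that region, and the right-hand side of \eqref{eq:mean} is nonnegative there. Thus, $f(p)w^2$ is locally convex, hence convex, and (A3) holds.
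\end{proof}

\section{Local estimates}\label{sec:loc}

In this section, we study \eqref{eq:gap} as a degenerate elliptic equation on $h\Z\times I$, where $h>0$ is arbitrary and $I$ is a compact interval. Given $b(z,t)$, continuous in $t$, set
\[
\cN[p]=\Delta_hp-\psi(p)_{tt}-b\,\psi(p)=\Delta_hp+(a(p)p_t)_t-b\,\psi(p).
\]
A \emph{chain} is a bounded function $p:h\Z\times I\to[0,\infty)$ such that, on each line $\{z\}\times I$, either $p\equiv0$, or $p$ is positive and $C^2$ and $\cN[p]=0$. Every solution of Problem \ref{prob:ode} gives a chain through $p(ih,t)=p_i(t)$.

To \emph{rescale} a chain about $(z_0,t_0)$ with level $\lambda$ and time $r$ means to set
\[
\tilde p(z,t)=\lambda^{-1}p(z_0+Zz,t_0+rt),\qquad Z=\frac{r\lambda}{\sqrt{\Gamma(\lambda)}},\qquad\tilde\Gamma(s)=\frac{\Gamma(\lambda s)}{\Gamma(\lambda)}.
\]
Then, $\tilde p$ is a chain for $\tilde\Gamma$, with mesh $h/Z$ and coefficient $r^2b$. The function $\tilde\Gamma$ satisfies \eqref{eq:Gam} with the same constants, and it is \emph{normalized}, that is, $\tilde\Gamma(1)=1$. Time reversal also preserves chains.

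Unless stated otherwise, constants in statements about chains depend only on those in \eqref{eq:Gam}. In this section and the next, $\Gamma$ is normalized. The boundary of a rectangle in $h\Z\times I$ consists of its two extreme lines and the endpoints of its other lines. We write $Q_r=\{(z,t)\in h\Z\times\R:|z|,|t|\le r\}$.

\begin{lem}\label{lem:comp}
Let $p,\bar p\ge0$ be continuous on a rectangle with time interval $[t_1,t_2]$, and suppose that $|b|(t_2-t_1)^2\le4$. Assume that $\mathcal O=\{p>\bar p\}$ does not meet the boundary, and that both functions are positive on the lines that meet $\mathcal O$. If both are $C^2$ on $\mathcal O$ and $\cN[p]\ge\cN[\bar p]$ there, then $\mathcal O$ is empty.
\end{lem}

\begin{proof}
Let $w=\psi(\bar p)-\psi(p)$ and $d=p-\bar p$ on $\mathcal O$, and extend both by zero. On $\mathcal O$, we have $w_{tt}\ge-bw-\Delta_hd$. Elsewhere, $w$ attains its minimum, and the right-hand side is nonpositive. Hence, the inequality holds in distributions on every line. Summing over $z$, we see that $f=\sum_zw\ge0$ satisfies $f''\ge-\|b\|_\infty f$ and vanishes at $t_1$ and $t_2$. Thus, $\max f\le\frac12\max f$.
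\end{proof}

The next lemma adapts Lebesgue's oscillation argument. A continuum modulus of continuity of this kind appears in \cite[Section 3]{CMP}.

\begin{lem}\label{lem:osc}
Let $p$ be a chain on $[-1,1]$, with $|b|\le1$ and $p\le1$ in $Q_1$.
\begin{itemize}
\item[(i)] For each $\eta\in(0,1)$, there is $r=r(\eta)\in(0,1)$ such that $\osc_{Q_r}p\le\eta$ if $h\le r$.
\item[(ii)] There is $\alpha\in(0,1)$ such that $p(z,t)\le2p(0,0)+C(|z|+|t|+h)^\alpha$ in $Q_1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $w=(p-\eta/4)_+$. Where $w>0$, the quantities $a(p)$, $1/a(p)$, and $\psi(p)$ are bounded by some $C_\eta$, and $(a(p)w_t)_t+\Delta_hw\ge-C_\eta$. We multiply by $\chi^2w$, where $\chi$ is a cutoff, and integrate and sum by parts. Young's inequality gives
\[
h\sum_{|z|\le1/2}\int_{-1/2}^{1/2}\big(w_t^2+(D_hw)^2\big)dt\le C_\eta,
\]
where $D_h$ is the forward difference quotient. Let $e(s)$ be the sum of $\int w_t^2\,dt$ over the two extreme lines of $Q_s$ and of $h\sum(D_hw)^2$ over its top and bottom. Then,
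\[
\Big(\osc_{\partial Q_s}w\Big)^2\le Cs\,e(s),\qquad\int_r^{\sqrt r}e(s)\,ds\le C_\eta.
\]
Because $\int_r^{\sqrt r}ds/s\to\infty$ as $r\to0$, for small $r$ there is $s\in[r,\sqrt r]$ with $\osc_{\partial Q_s}p\le\eta/2$.

Let $p_-\le p_+$ be the extreme values of $p$ on $\partial Q_s$. The functions of time defined by
\[
\psi(\bar p)=\psi(p_+)\frac{\cosh t}{\cosh s},\qquad\psi(\underline p)=\psi(p_-)\frac{\cos t}{\cos s}
\]
satisfy $\cN[\bar p]\le0\le\cN[\underline p]$. By Lemma \ref{lem:comp}, $p_--Cs^2\le p\le p_++Cs^2$ in $Q_s$. If $p_-$ or $p_+$ vanishes, the corresponding bound is trivial. This proves (i).

For (ii), let $r=r(1/4)$, $\lambda_k=(3/4)^k$, and $Z_k=r^k\lambda_k/\sqrt{\Gamma(\lambda_k)}$. Then, $Z_{k+1}\le rZ_k$ and $Z_k\ge(3r/4)^k$. Set $E_k=\{|z|\le Z_k,\ |t|\le r^k\}$. Suppose that $p\le\lambda_k$ on $E_k$, that $p(0,0)\le\lambda_k/2$, and that $h\le rZ_k$. Then, the rescaled form of (i) gives $p\le\lambda_{k+1}$ on $E_{k+1}$.

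Given $(z,t)\in Q_1$, we stop at the first $k$ for which $p(0,0)>\lambda_k/2$, or $h>rZ_k$, or $(z,t)\notin E_{k+1}$. Then, $p(z,t)\le\lambda_k$. Moreover, either $\lambda_k\le2p(0,0)$ or $(3r/4)^{k+1}\le|z|+|t|+h$, which proves (ii).
\end{proof}

Next, we show that the pressure cannot be very small between two times at which it is large. It is important that only the nearer of the two times enters the hypothesis.

\begin{lem}\label{lem:packet}
For each $\eta\in(0,1)$, there is $\delta>0$ with the following property. Let $p$ be a chain on $[t_-,t_+]$, where $t_-<0<t_+$ and $|b|(t_+-t_-)^2\le4\delta$. If $p(z,t_\pm)\ge\eta$ for $|z|\le\mu:=\eta\min|t_\pm|$, then $p(0,0)>\delta$.
\end{lem}

\begin{proof}
Let $\beta=1/(1-\sigma)$ and $k=2/(1+\beta)\in(0,1)$. For $y\ge1$, set $F_y(s)=\psi^{-1}(y\psi(s))$. By \eqref{eq:Gam},
\[
F_y(s)\le Cy^{-\beta}s,\qquad|sF_y'|+|s^2F_y''|\le CF_y.
\]
For $\tau_0\in(0,\mu)$, define
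\[
\chi(z)=\Big(1-\frac{z^2}{\mu^2}\Big)_+^2,\qquad d(t)=\frac{(t-t_-)(t_+-t)}{t_+-t_-},\qquad y(t)=\Big(1+\frac{d(t)}{\tau_0}\Big)^k,
\]
and let $\underline p=F_{y(t)}(\eta\chi(z))$. Because $|\chi''|+\chi'^2/\chi\le C\mu^{-2}$, this function is $C^{1,1}$ in $z$, and $\Delta_h\underline p\ge-C\mu^{-2}y^{-\beta}$.

Moreover, $d''<0$ and $d'^2-2dd''=1$, so $y''\le-cy(\tau_0+d)^{-2}$. Since $\tau_0+d\le t_+-t_-$, we get, for small $\delta$,
\[
y''+by\le-cy(\tau_0+d)^{-2}=-c\tau_0^{-2}y^{-\beta}.
\]
Where $\underline p>0$, we have $\psi(\underline p)=y\,\psi(\eta\chi)$ and $\psi(\eta\chi)\ge\sigma$. Hence, $\cN[\underline p]\ge0$ there if $\tau_0=c\mu$ with $c$ small. Lemma \ref{lem:comp} on $\{|z|\le\mu+h\}$ gives $p\ge\underline p$. Finally, $d(0)\le\min|t_\pm|$, so $y(0)\le C/\eta$. Thus, $\underline p(0,0)$ is bounded below in terms of $\eta$.
\end{proof}

The last lemma treats the nondegenerate case by doubling the time variable, in the manner of Ishii and Lions \cite{IL}.

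\begin{lem}\label{lem:lip}
There is $\eta_1>0$ such that, if $p$ is a chain on $[-1,1]$ with $|b|\le1$, $h\le1/4$, and $|p-1|\le\eta_1$ in $Q_1$, then
\[
|p_t|\le C\ \text{ in }Q_{1/4},\qquad|p(z,0)-p(0,0)|\le C|z|^{2/3}\ \text{ for }|z|\le1.
\]
\end{lem}

\begin{proof}
Let $\phi(r)=\kappa\log(1+r/\kappa^2)$, so that $\phi''=-\phi'^2/\kappa$, and let $2\eta_1=\kappa\log2$, with $\kappa$ small. Fix $(z_0,t_0)\in Q_{1/4}$. Suppose that
\[
p(z,t)-p(z,s)-\phi(|t-s|)-(z-z_0)^2-(t-t_0)^2-(s-t_0)^2
\]
has a positive maximum over $(z,t),(z,s)\in Q_1$. There, both points lie in $Q_{1/2}$, and $0<|t-s|\le\kappa^2$. Thus, $\phi'\ge1$. At both points, $|p_t|\le\phi'+2$. In addition,
\[
p_{tt}(z,t)\le\phi''+2,\qquad-p_{tt}(z,s)\le\phi''+2,\qquad\Delta_hp(z,t)-\Delta_hp(z,s)\le2.
\]
Subtracting the two equations gives $0\le c\phi''+C\phi'^2$, which is false for small $\kappa$. Hence, $|p_t(z_0,t_0)|\le1/\kappa$.

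For the second estimate, we may assume that $z>0$ is small. Let $\hat p$ be the average of $p$ in time against a mollifier of width $s=z^{2/3}$ centered at $0$. On $[0,1/4]$, we have $|\hat p-p(\cdot,0)|\le Cs$. Integrating the equation by parts once, we also get $|\Delta_h\hat p|\le C/s$. Compare $\hat p$ with its linear interpolant on $[0,l]$, where $l\in h\Z$ and $l\approx z^{1/3}$. This yields $|\hat p(z)-\hat p(0)|\le Cz(1/l+l/s)\le Cz^{2/3}$.
\end{proof}

\section{A supersolution from the conserved quantities}\label{sec:bar}

In this section, we construct a supersolution outside the slit $\Sigma=\{0\}\times(-\infty,0]$.

\subsection{An exact solution}
For $\Pi\ge1$, write $q=\Pi-1$ and $a=a(\Pi)$, and set
\[
A(\Pi)=\int_1^\Pi a(s)(s-1)\,ds=\Gamma(\Pi)-1-q\psi(\Pi).
\]
By \eqref{eq:Gam}, $A\approx aq^2$ and $1+A\approx\Gamma(\Pi)$. Define $\Pi(z,t)>1$ and $v(z,t)$ on $\R^2\setminus\Sigma$ by
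\begin{equation}\label{eq:cusp}
t=A(\Pi)-\tfrac12v^2,\qquad z=qv.
\end{equation}
The solution is unique because $A-z^2/(2q^2)$ increases with $\Pi$. The function $\Pi$ extends continuously by $1$ on $\Sigma$. If $\Pi=B(R)$, then $A=G(R)+1/R-1$. Thus, \eqref{eq:cusp} prescribes a combination of the length and of the conserved energy of \cite[Section 4]{DDGR} as a linear function of time.

Let $\rho=1+A+\frac12v^2=1+2A-t$ and $D=aq^2+v^2\approx\rho-1$. In the coordinates $(\Pi,v)$,
\begin{equation}\label{eq:fields}
\partial_t=\frac{q\,\partial_\Pi-v\,\partial_v}D,\qquad\partial_z=\frac{v\,\partial_\Pi+aq\,\partial_v}D.
\end{equation}
In particular, $a\Pi_t=v_z$ and $\Pi_z=-v_t$. Hence, $\Pi_{zz}=\psi(\Pi)_{tt}$. We also obtain
\[
\rho_z=\frac{2aqv}D,\qquad\rho_t=\frac{aq^2-v^2}D,\qquad\rho_z^2+a\rho_t^2=a,\qquad z\Pi_z+t\Pi_t=(\rho-1)\Pi_t.
\]
The equation for $\Pi$ is invariant under time translations and under dilations of $(z,t)$. Thus, its linearization $\cL\phi=\phi_{zz}+(a\phi)_{tt}$ annihilates $\Pi_t$ and $\rho\Pi_t$. Consequently, for any smooth $F$,
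\begin{equation}\label{eq:lin}
\cL\big(F(\rho)\Pi_t\big)=aF''(\rho)\Pi_t.
\end{equation}

Set $\zeta(\lambda)=\lambda\sqrt{\Gamma(\lambda)}$ and $L=\Gamma^{-1}(\rho)$, and define the gauge
\[
\ell(z,t)=\min\{\lambda\ge1:\ |t|\le\Gamma(\lambda),\ |z|\le\zeta(\lambda)\}.
\]
Then, $\rho\le L$, $\Pi\le CL$, and $\ell\approx L$. To see the last relation, note that $|t|\le\rho$ and $|z|\le CL\sqrt\rho$, so $\ell\le CL$. The converse is clear if $\rho\le4\Gamma(\ell)$. Otherwise, both $A$ and $v^2/2$ are at least $\rho/4\ge1$. Then, $q\ge cL$ and $|z|\ge c\zeta(L)$.

\subsection{The perturbation}
Let $\eps=\sigma\alpha/4$, with $\alpha$ as in Lemma \ref{lem:osc}. For $S\ge1$, let $\cR$ be the rectangle $\{\Gamma(\ell)\le S\}\subset h\Z\times\R$. Define
\[
\omega=\rho^{-\eps}+(\rho/S)^\eps,\qquad F(\rho)=\frac1\eps\int_1^\rho\big(s^{-\eps}-(s/S)^\eps\big)ds,
\]
so that $F''=-\omega/\rho$ and $|F|\le C(\rho-1)\omega$. Our supersolution is
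\[
\bar p=\Pi+\kappa\Phi_0+\kappa^2\Phi_1,\qquad\Phi_0=F(\rho)\Pi_t,\qquad\Phi_1=\omega\,\Pi^\eps L^{1-\eps}.
\]
The term $\Phi_0$ absorbs the discretization error and the potential, and $\Phi_1$ lifts $\bar p$ along the slit. On $\cR$, we have $\omega\le C$ and $|\Phi_0|\le Cq$. Hence, $\bar p$ is continuous, and there are constants $\kappa_0>0$ and $C_0\ge1$ such that
\begin{equation}\label{eq:size}
1+\tfrac12q+\kappa^2\Phi_1\le\bar p\le C_0\,\ell\quad\text{on }\cR,\qquad0<\kappa\le\kappa_0.
\end{equation}

\begin{lem}\label{lem:bar}
There is $\rho_1$ with the following property. For each $q_0\in(0,1)$, there are $\kappa\in(0,\kappa_0]$ and $\delta>0$ such that, if $S\ge1$, $h\le\delta$, and $|b|\le\delta S^{-2}$, then
\[
\cN[\bar p]\le0\quad\text{on }\cR\setminus\big(\Sigma\cup\{\rho\le\rho_1,\ q\le q_0\}\big).
\]
\end{lem}

\begin{proof}
Fix $r>0$, and work where $1+r/2\le\rho\le CS$. There, $D\approx\rho$. For now, constants may depend on $r$. We write $f\in\cS(w)$ if $f$ and each of its iterated derivatives along $\Pi\partial_\Pi$ and $\sqrt\rho\,\partial_v$ are bounded by multiples of $w$. From \eqref{eq:Gam} and $\Gamma(\Pi)\le C\rho$, we get
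\[
q\in\cS(\Pi),\quad v\in\cS(\sqrt\rho),\quad\rho,D\in\cS(\rho),\quad\Phi_0\in\cS(\omega\Pi),\quad\Phi_1\in\cS(\Phi_1).
\]
By \eqref{eq:fields}, $\partial_t$ maps $\cS(w)$ into $\cS(w/\rho)$, and $\partial_z$ maps $\cS(w)$ into $\cS(w/(\Pi\sqrt\rho))$. Set
\[
\Theta=\frac{\Gamma(\Pi)}{\Pi\rho^2}\approx\frac{\psi(\Pi)}{\rho^2},\qquad y=\frac\rho{\Gamma(\Pi)}\ge c,\qquad E=\Big(\frac L\Pi\Big)^{1-\eps}\ge c,
\]
so that $\Phi_1=\omega E\Pi$. We estimate the terms of $\cN[\bar p]$ in turn.

\emph{The linear term.} By \eqref{eq:lin},
\[
\cL\Phi_0=-\frac{a\omega q}{\rho D}\le-c\,\omega\Theta\frac q\Pi.
\]

\emph{The time derivatives.} Let $p_1=\Pi+\kappa\Phi_0\approx\Pi$. Taylor's formula gives
\[
\psi(\bar p)-\psi(\Pi)+\kappa a\Phi_0=\kappa^2\Phi_0^2\int_0^1(1-s)\psi''(\Pi+s\kappa\Phi_0)\,ds-\kappa^2\Phi_1\int_0^1a(p_1+s\kappa^2\Phi_1)\,ds.
\]
Each argument $f$ in these integrals satisfies $f\ge c\Pi$ and $f\in\cS(f)$. Thus, the right-hand side belongs to $\cS(\kappa^2\omega E\psi(\Pi))$, and
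\[
\psi(\bar p)_{tt}=\Pi_{zz}-\kappa(a\Phi_0)_{tt}+O(\kappa^2\omega E\Theta).
\]

\emph{The concavity of $\Phi_1$.} We have $\Pi_z=v/D$, $\Pi_{zz}=\psi(\Pi)_{tt}\in\cS(\Theta)$, and $\rho_z\in\cS(\Gamma(\Pi)/(\Pi\sqrt\rho))$. Therefore,
\[
\frac{(\Phi_1)_{zz}}{\Phi_1}=-\eps(1-\eps)\frac{v^2}{\Pi^2D^2}+O\Big(\frac\Theta\Pi\Big).
\]
Because $v^2/2\ge\rho-\Gamma(\Pi)$, it follows that $(\Phi_1)_{zz}\le\omega E\Theta(C-cy)$.

\emph{The mesh and the potential.} Consider a point of $\cR\setminus\Sigma$ with $\rho\ge1+r$. The open segment between its two neighbors does not meet $\Sigma$. Because $|\rho_z|\le\sqrt a\le C$, we have $\rho\ge1+r/2$ on this segment if $h$ is small. Then, $|\Pi_z|\le C$ there, so all the weights change by bounded factors along it. Both $\Pi_{zz}$ and $(\Phi_0)_{zz}=\cL\Phi_0-(a\Phi_0)_{tt}$ belong to $\cS(\Theta)$, and $(\Phi_1)_{zz}\in\cS(\omega E\Theta y)$. Hence,
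\[
|\Delta_h\bar p-\bar p_{zz}|\le h\sup|\bar p_{zzz}|\le Ch\rho^{-1/2}\Theta(1+\kappa^2Ey)\le C\delta\omega\Theta(1+\kappa^2Ey).
\]
Also, $|b|\psi(\bar p)\le C\delta(\rho/S)^2\Theta\le C\delta\omega\Theta$.

Adding these estimates, we obtain, at points of $\cR\setminus\Sigma$ with $\rho\ge1+r$,
\begin{equation}\label{eq:sum}
\frac{\cN[\bar p]}{\omega\Theta}\le-c\kappa\frac q\Pi+\kappa^2E(C-cy)+C\delta(1+\kappa^2Ey).
\end{equation}
First, take $r=1$, and fix $y_1\ge2$ such that $C-cy\le-cy/2$ for $y\ge y_1$. If $y\ge y_1$, then $\rho\ge2$, and \eqref{eq:sum} is negative when $\delta$ is small relative to $\kappa^2$. Next, take $r=A(1+q_0)$. If $y\le y_1$ and $q\ge q_0$, then $\rho\ge1+r$, $E\le C$, and $q/\Pi\ge q_0/2$. Thus, \eqref{eq:sum} is negative if we choose $\kappa$ small and then $\delta$ small. The remaining points satisfy $q\le q_0$ and $\rho\le\rho_1:=2y_1$.
\end{proof}

\section{Uniform estimates}\label{sec:unif}

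In this section, we prove a Harnack inequality for chains and deduce Theorem \ref{thm:main}.

\subsection{A Harnack inequality}
The main step shows that a bound by any multiple of $\ell$ improves to a bound by the fixed multiple $C_0$ in \eqref{eq:size}.

\begin{lem}\label{lem:key}
For each $C_1\ge1$, there is $\delta\in(0,1)$ with the following property. Let $\Gamma$ be normalized, and let $p$ be a chain on $[-2S,2S]$ such that
\[
h\le\delta,\qquad p(0,0)\le\delta,\qquad\Gamma(p)\le\delta S,\qquad|b|\le\delta S^{-2}.
\]
If $p\le C_1\ell$, then $p\le C_0\ell$.
\end{lem}

\begin{proof}
If $\delta S\le1$, then $p\le1$. Thus, we assume that $S\ge1/\delta$. Outside $\cR$, we have $p\le\ell$, so it suffices to work in $\cR$. In this proof, $C$ may depend on $C_1$.

\emph{Step 1.} Suppose that $\Gamma(\lambda)\le S$ and that $\ell\le\lambda$ at both $(z,t)$ and $(z',t')$. We claim that
\begin{equation}\label{eq:two}
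p(z',t')\le2p(z,t)+C\lambda\Big(\frac{|t-t'|}{\Gamma(\lambda)}+\frac{|z-z'|+h}{\zeta(\lambda)}\Big)^\alpha.
\end{equation}
Let $C_2=2^{1/\sigma}C_1$, and rescale about $(z,t)$ with level $C_2\lambda$ and time $\Gamma(\lambda)/C_2$. The new unit box lies in $\{\ell\le2^{1/\sigma}\lambda,\ |t|\le2S\}$, where $p\le C_2\lambda$. Inside this box, \eqref{eq:two} follows from Lemma \ref{lem:osc}(ii). Outside it, \eqref{eq:two} follows from $p(z',t')\le C_1\lambda$.

\emph{Step 2.} Let $\eta\in(0,1)$. We claim that, if $\delta$ is small enough, then
\begin{equation}\label{eq:slit}
p(0,t)\le\eta\,\ell(0,t)^{1-\alpha/2}
\end{equation}
holds for all $t\in[-S,0]$ or for all $t\in[0,S]$. Otherwise, it fails at two times $t_-<0<t_+$. Let $\lambda_\pm=\ell(0,t_\pm)$ and $\eta'\in(0,\eta/4)$. For $|z|\le\eta'|t_\pm|$, we have $\ell(z,t_\pm)=\lambda_\pm$ and
\[
\frac{|z|+h}{\zeta(\lambda_\pm)}\le(\eta'+\delta)\frac{\Gamma(\lambda_\pm)}{\zeta(\lambda_\pm)}\le(\eta'+\delta)\lambda_\pm^{-1/2}.
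\]
By \eqref{eq:two}, $2p(z,t_\pm)\ge(\eta-C(\eta'+\delta)^\alpha)\lambda_\pm^{1-\alpha/2}$. Thus, $p(z,t_\pm)\ge\eta'$ if $\eta'$ and $\delta$ are small. For small $\delta$, Lemma \ref{lem:packet} contradicts $p(0,0)\le\delta$. Reversing time if necessary, we assume \eqref{eq:slit} on $[-S,0]$.

\emph{Step 3.} Apply \eqref{eq:two}, with $\lambda=\ell(z,t)\approx L$, to a point $(z,t)\in\cR$ and the point $(0,\min(t,0))$. By \eqref{eq:cusp}, $|z|/\zeta(L)\le Cq/L$. Moreover,
\[
\max(t,0)\le A\le\Gamma(\Pi)-1\le\Gamma(q)\le C(q/L)^\sigma\,\Gamma(L).
\]
Hence, if $\delta^\alpha\le\eta$,
\begin{equation}\label{eq:rough}
p\le C(\eta+q^{2\eps})L^{1-2\eps}\quad\text{on }\cR,
\end{equation}
where $C$ does not depend on $\eta$.

\emph{Step 4.} We choose $q_0$, $\kappa$, $\eta$, and $\delta$, in this order. By \eqref{eq:rough}, we can fix $q_0$ such that $p\le1\le\bar p$ on $\{\rho\le\rho_1,\ q\le q_0\}$ for all small $\eta$. Lemma \ref{lem:bar} then determines $\kappa$. On $\Sigma$, we have $q=0$ and $\Phi_1\ge L^{1-2\eps}$. Thus, $p\le\bar p$ there if $C\eta\le\kappa^2$.

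On $\partial\cR$, we have $\rho\approx S$. Hence, $\omega\ge c$, and $\Gamma(p)\le C\delta\,\Gamma(L)$, which gives $p\le C\delta L$. Taking the geometric mean of this bound and \eqref{eq:rough}, we find
\[
p\le C\sqrt\delta\,\Pi^\eps L^{1-\eps}\le\kappa^2\Phi_1\le\bar p\quad\text{on }\partial\cR
\]
for small $\delta$. Therefore, $\cN[\bar p]\le0=\cN[p]$ on $\{p>\bar p\}$, and this set does not meet $\partial\cR$. Lemma \ref{lem:comp} and \eqref{eq:size} give $p\le\bar p\le C_0\ell$.
\end{proof}

\begin{pro}\label{pro:har}
Let $\Gamma$ satisfy \eqref{eq:Gam}. Let $p$ be a chain on $[-\tau,\tau]$ with $\Gamma(p)\le M$ and $|b|\tau^2\le1$, and set $K=M/\tau$. If $p(0,0)\le\lambda$ and $Kh\le\zeta(\lambda)$, then
\[
p(z,t)\le C\lambda\qquad\text{whenever }K|t|\le\Gamma(\lambda)\text{ and }K|z|\le\zeta(\lambda).
\]
\end{pro}

\begin{proof}
Take $\delta$ from Lemma \ref{lem:key} with $C_1=2^{1/\sigma}C_0$, and set $\tau'=\sqrt\delta\,\tau$. For $k>0$, let $\lambda_k$ be the smallest number such that $p(0,0)\le\delta\lambda_k$ and $kh\le\delta\zeta(\lambda_k)$. Define
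\[
\ell_k(z,t)=\min\{\mu\ge\lambda_k:\ k|t|\le\Gamma(\mu),\ k|z|\le\zeta(\mu)\}.
\]
Then, $\ell_{2k}\le2^{1/\sigma}\ell_k$. Let $(H_k)$ be the statement that $p\le C_0\ell_k$ for $|t|\le\tau'$. It holds for large $k$, because $h>0$ forces $\lambda_k\to\infty$.

Suppose that $(H_{2k})$ holds and that $k\ge k_0:=2\delta^{-3/2}K$. Rescale with level $\lambda_k$ and time $r=\Gamma(\lambda_k)/k$, and set $S=\tau'/(2r)$. Then, $\ell_k/\lambda_k$ becomes $\ell$, so $\tilde p\le C_1\ell$. The new mesh and $\tilde p(0,0)$ are at most $\delta$, and
\[
\tilde\Gamma(\tilde p)\le\frac{2MS}{k\tau'}\le\delta S,\qquad r^2|b|\le\delta S^{-2}.
\]
Thus, Lemma \ref{lem:key} gives $(H_k)$. By descending induction, $(H_{k_0})$ holds. For $|t|\ge\tau'$, we have $\Gamma(\ell_{k_0})\ge M$, so $p\le C_0\ell_{k_0}$ everywhere. Finally, $\ell_{k_0}\le C\lambda$ on the set in the statement.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
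We write $g_i=g(R_i)$.

\emph{Proof of \eqref{eq:lip}.} Fix $t$ and a bounded gap $i$. Rescale about $(ih,t)$ with level $\lambda=p_i(t)$ and time $\Gamma(\lambda)/K\le\tau$. Then, $\tilde p(0,0)=1$, and the mesh is $\tilde h=Kh/\zeta(\lambda)$. Proposition \ref{pro:har}, at the level $\lambda\max(1,\tilde h)$, gives
\begin{equation}\label{eq:box}
\tilde p(z,s)\le C\max(1,\tilde h)\qquad\text{for }|s|\le1,\ |z|\le\max(1,\tilde h).
\end{equation}
By \eqref{eq:box} and Lemma \ref{lem:osc}(i), there are constants $r_1$ and $h_1\le r_1/4$ such that $|\tilde p-1|\le\eta_1$ in $Q_{r_1}$ whenever $\tilde h\le h_1$. In that case, Lemma \ref{lem:lip} gives $|\tilde p_s(0,0)|\le C$.

If $\tilde h\ge h_1$, then \eqref{eq:box} bounds $\Delta_{\tilde h}\tilde p(0,\cdot)$. Thus, $y=\tilde\psi(\tilde p(0,\cdot))$ satisfies $y>0$, $y(0)\le1$, and $|y''|\le C+y$ on $[-1,1]$. If $|y'(0)|$ were large, $y$ would reach zero on one side of the origin. Hence, $|\tilde p_s(0,0)|\le C$ again. Scaling back gives \eqref{eq:lip}.

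\emph{Proof of \eqref{eq:hol}.} For $j\ne i$, let $d_{ij}$ be the total length of the gaps from $i$ to $j$, including $i$ and excluding $j$. On $\R$, we allow $j=1$ and $j=N+1$. We prove the stronger estimate
\begin{equation}\label{eq:one}
g_i-g_j\le C(Kd_{ij})^{2/3}.
\end{equation}
Let $z=|j-i|\tilde h$. Then, $g_i-g_j\le Cg_i\min(1,z)^{2/3}$. This is trivial if $z\ge h_1$, and it follows from Lemma \ref{lem:lip} otherwise. By \eqref{eq:box}, each gap $k$ with $|k-i|\tilde h<1$ has $p_k\le C\lambda$. Hence, its length is at least $ch\psi(\lambda)\approx\tilde hg_i^{3/2}/K$. At least $\min(1,z)/\tilde h$ such gaps contribute to $d_{ij}$. Thus, $Kd_{ij}\ge c\min(1,z)g_i^{3/2}$, and \eqref{eq:one} follows.

\emph{Proof of \eqref{eq:traj}.} Fix $i$. Add to all the positions a common function of time whose second derivative is $V_x(x_i(t),t)$. The gaps do not change, and now
\[
\ddot x_j=N(p_{j+1}-p_j)+f_j,\qquad|f_j|\le\Lambda|x_j-x_i|.
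\]
We must bound the $C^{1/2}$ seminorm of the new $\dot x_i$. To do so, we compare $x_i$ with curves that may overtake the other particles.

Let $I\subset[t_0-\tau,t_0+\tau]$ be an interval, and let $y\ge x_i$ be Lipschitz on $I$, with equality at the endpoints. For $j\ge i$, set $y_j=\min(\max(y,x_j),x_{j+1})$. Then, $\sum_j(\dot x_j^2-\dot y_j^2)=\dot x_i^2-\dot y^2$ almost everywhere. By convexity and integration by parts,
\[
\frac12\int_I(\dot x_i^2-\dot y^2)\le\sum_{j\ge i}\int_I\ddot x_j(y_j-x_j).
\]
The concavity of $\Gamma$ gives
\[
N(p_{j+1}-p_j)(x_{j+1}-x_j)=\Gamma'(p_{j+1})(p_{j+1}-p_j)\le g_{j+1}-g_j.
\]
Suppose that $y=(1-\vartheta)x_{k-1}+\vartheta x_k$ at a given time, with $0\le\vartheta<1$. Then, the pressure terms add up to at most
\[
(1-\vartheta)(g_{k-1}-g_i)+\vartheta(g_k-g_i)\le C(K(y-x_i))^{2/3}.
\]
Here, we used \eqref{eq:one}, the identity $d_{ki}=x_k-x_i$, and the concavity of $s^{2/3}$. If $y\ge x_N$ on $\R$, the term $j=N$ is nonpositive, and the same bound holds. Thus,
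\[
\frac12\int_I(\dot x_i^2-\dot y^2)\le\int_I\Big(C(K|y-x_i|)^{2/3}+\Lambda|y-x_i|^2\Big).
\]
By reflection, this also holds for $y\le x_i$. Adding the inequalities for $\max(y,x_i)$ and $\min(y,x_i)$, we obtain it for every Lipschitz $y$ with the same endpoints as $x_i$.

Take $y$ affine, and set $\mathcal E=\int_I(\dot x_i-\dot y)^2=\int_I(\dot x_i^2-\dot y^2)$. Then, $|y-x_i|^2\le|I|\mathcal E$ and $\Lambda\int_I|y-x_i|^2\le4\pi^{-2}\mathcal E$. Because $4\pi^{-2}<1/2$, we conclude that $\mathcal E\le CK|I|^2$ for every $I$. Campanato's characterization of H\"older functions gives \eqref{eq:traj}.

\emph{Proof of \eqref{eq:sup}.} Fix $[t_1,t_2]\subset(0,T)$. Set $d(t)=\min(t-t_1,t_2-t,(1+\Lambda)^{-1/2})$ and $\bar g=\max_ig_i$. Let $Y=\max d^2\bar g$ be attained at $\bar t$, and let $\tau=d(\bar t)/2$. Then, $\bar g\le M:=4\bar g(\bar t)$ on $[\bar t-\tau,\bar t+\tau]$. At time $\bar t$, some index $j\in\{1,\dots,N\}$ has $R_j\le1$. Apply Proposition \ref{pro:har} about $(jh,\bar t)$, with the smallest $\lambda\ge B(1)$ such that $\zeta(\lambda)\ge K=M/\tau$. Since $\zeta\ge c\,\Gamma^{3/2}$ on $[B(1),\infty)$, we get
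\[
\bar g(\bar t)\le C\Gamma(\lambda)\le C(1+K^{2/3}).
\]
Thus, $Y\le C(1+Y^{2/3})$, so $Y\le C$. It remains to let $t_1\to0$ and $t_2\to T$. \qed

\section{The discrete-to-continuum limit and sharpness}\label{sec:lim}

In this section, $\Omega=\R$. We identify a configuration with the step function equal to $x_i$ on $((i-1)/N,i/N]$.

\subsection{The limit}
\begin{lem}\label{lem:conv}
Suppose that $\Lambda T^2\le1$. Let $X$ minimize \eqref{eq:J}, with finite value and strictly increasing endpoints. Let $X^N$ minimize $\J_N$ with the cell averages of these endpoints as data. Then, for every $t$, we have $X^N(z,t)\to X(z,t)$ at the continuity points of $X(\cdot,t)$.
\end{lem}

\begin{proof}
Let $Y^N(\cdot,t)$ consist of the cell averages of $X(\cdot,t)$. Its gaps satisfy $\xi_i\ge N\int X_z\chi_i\,dz$, where the $\chi_i$ are the hat functions at the interior nodes. Because $W$ is convex, nonincreasing, and nonnegative, Jensen's inequality gives
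\[
\limsup\J_N(X^N)\le\limsup\J_N(Y^N)\le\J(X).
\]
Hence, $X^N$ is bounded in $H^1(0,T;L^2)$. Let $\tilde X$ be a weak limit point.

The functional $\iint(\frac12X_t^2-V)$ is Lipschitz on bounded sets, and it is strictly convex when the endpoints are fixed. The endpoints of $X^N$ converge strongly, so this part is lower semicontinuous along the sequence. For each $t$, the step functions $\xi^N$ converge locally weakly-$*$ to the measure $\partial_z\tilde X$. The integral of $W$ evaluated at the absolutely continuous part is lower semicontinuous under this convergence, because $W\ge0$ is convex and lower semicontinuous and $W(\xi)/\xi\to0$ at infinity \cite[Theorem 2.34]{AFP}.

By Fatou's lemma, $\J(\tilde X)\le\J(X)$. Strict convexity gives $\tilde X=X$. Finally, weak convergence of monotone functions implies convergence at the continuity points of the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
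(i) Fix $t_0$, and let $\tau=\frac18\mathcal M(t_0)^{-1/2}$. The function $X(\cdot,t)$ is strictly increasing for almost every $t$. Choose two such times, one on each side of $t_0$, at distances between $3\tau$ and $4\tau$ from it. The restriction of $X$ to the resulting interval is a minimizer, so Lemma \ref{lem:conv} applies. By \eqref{eq:sup}, Theorem \ref{thm:main} holds for the approximations with $K=C\tau^{-3}$.

Let $|t-t_0|\le\tau$ and $m^N=\sum_iR_i\mathbf 1_{[x_{i-1},x_i)}$. If $x$ lies in the bounded gap $i$ and $y$ lies in the gap $j\ne i$, then $d_{ij}\le|x-y|+1/(NR_i)$. By \eqref{eq:one},
\[
g(m^N(x,t))-g(m^N(y,t))\le C(K|x-y|)^{2/3}+\sup_{R>0}\min\Big(g(R),\,C\Big(\frac K{NR}\Big)^{2/3}\Big).
\]
The last term tends to zero. Also, $m^N(\cdot,t)$ is bounded and converges weakly to $m(\cdot,t)$. Hence, it converges locally uniformly, and the H\"older estimate follows.

For $i=\lceil Nz\rceil$, we then have $g(R_i(t))\to g(m(X(z,t),t))$ at each continuity point $z$ of $X(\cdot,t)$. Thus, the integrated form of \eqref{eq:lip} between two given times passes to the limit for all but countably many $z$. By left continuity, it holds for every $z$.

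(ii) Consider a density $m$ that is positive and locally Lipschitz in the interior of an interval and vanishes outside it. Then, $\mathcal P=B(m\circ X)$ satisfies $X_z=\psi(\mathcal P)$ and $\mathcal P_z=g(m)_x\circ X$. Hence, $g(m)$ is concave on the interval if and only if $\mathcal P$ is concave on $(0,1)$.

At $t=0$ and $t=T$, choose particles with $p_i=\mathcal P((i-1)/N)$ for $2\le i\le N$, and place a middle particle at the median. These pressures are concave. The configurations converge uniformly to the quantile functions, because $\psi(\mathcal P)$ is continuous, integrable, and monotone near $0$ and $1$. The squared distance between two solutions is convex in time, since $\nabla\cW$ is monotone. Thus, the corresponding solutions have the same limit $X$ as those in Lemma \ref{lem:conv}.

By Theorem \ref{thm:term} and Lemma \ref{lem:exist}, their pressures at time $t$ are concave and bounded. A subsequence converges locally uniformly to a concave function $\mathcal P\ge0$. Because $X(\cdot,t)$ is finite, $\mathcal P\not\equiv0$, and so $\mathcal P>0$ on $(0,1)$. Therefore, $X(\cdot,t)$ is $C^1$ with $X_z=\psi(\mathcal P)$, which proves the claim.
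\end{proof}

\subsection{A population that splits in two}
We now show sharpness by the hodograph method. For polytropic gases in imaginary time, this method was used in \cite{AG,YGK} to describe the formation of empty regions, and \cite{YGK} identifies the cusp at which they open. For $\theta=2$, related cube-root singularities occur in free convolution \cite{Bia}.

\begin{pro}\label{pro:ex}
Let $g(r)=r^\theta$ and $V=0$. There is a minimizer of \eqref{eq:J} and an interior time $t^*$ such that
\[
g(m(X(\tfrac12,t),t))\approx t^*-t\quad\text{as }t\uparrow t^*,\qquad g(m(x,t^*))\approx|x|^{2/3}\quad\text{as }x\to0.
\]
\end{pro}

\begin{proof}
Let $w=2\theta^{-1/2}m^{\theta/2}$ and $k=\sqrt\theta\,m^{1+\theta/2}=k_0w^n$, where $n=1+2/\theta$. With $p=B(m)$ and $\xi=1/m$, we have $dp=k\,dw$ and $d\xi=-dw/k$. Thus, the optimality conditions $\xi_t=v_z$ and $v_t=p_z$ hold if the inverse map $(v,w)\mapsto(z,t)$ satisfies $z_v=-kt_w$ and $z_w=kt_v$. A direct computation shows that a solution for $w>0$ is
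\[
t=\frac{t^*}2\sum_\pm\big((v\pm1)^2+w^2\big)^{-n/2},\qquad z=\frac{nk_0t^*}2\sum_\pm\int_{-\infty}^{(v\pm1)/w}\frac{ds}{(1+s^2)^{1+n/2}}.
\]
We choose $t^*$ so that $z\to1$ as $v\to\infty$.

For each $w$, the map $v\mapsto z$ increases from $0$ to $1$. The Jacobian is $-k|\nabla t|^2<0$, so $t$ decreases with $w$ along each level curve of $z$. As $w\to\infty$, we have $t\to0$. As $w\to0$, we have $v\to\pm1$ and $t\to\infty$, except on the curve $z=1/2$, where $v=0$ and $t\to t^*$. Hence, the map is a diffeomorphism onto the simply connected set
\[
\big((0,1)\times(0,\infty)\big)\setminus\big(\{\tfrac12\}\times[t^*,\infty)\big).
\]
Define $X$ there by $X_z=\xi$, $X_t=v$, and $X(\frac12,t)=0$ for $t<t^*$. Since $v$ has the sign of $z-\frac12$, the function $X(\cdot,t)$ is increasing, also across the slit.

Fix $0<t_1<t^*<t_2$. The set $\{t_1\le t\le t_2,\ w\ge0\}$ is compact in the $(v,w)$-plane. Thus, $v$ and $w$ are bounded there, and $p\to0$ on the slit and at $z=0,1$. The only critical point of $t$ in this set is the origin, near which
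\begin{equation}\label{eq:saddle}
t-t^*=c_1v^2-c_2w^2+O(v^4+w^4),\qquad c_1,c_2>0.
\end{equation}
Therefore, $|p_z|=|X_{tt}|\le1/|\nabla t|\le C|t-t^*|^{-1/2}$. Along a level curve of $t$, with arclength $s$, we have $|dX|=\frac\theta2w|\nabla t|\,ds$. In particular, $X$ is bounded for $t_1\le t\le t_2$.

Let $Y$ be a competitor on $[t_1,t_2]$. The function $W$ is convex, $W'(X_z)=-p\le0$, and $p$ vanishes where $X$ jumps. Hence, for $t\ne t^*$,
\[
\int_0^1\big(W(Y_z)-W(X_z)\big)dz\ge-\int p\,d(Y-X)=\int_0^1X_{tt}(Y-X)\,dz.
\]
Integrating by parts in time gives $\J(Y)\ge\J(X)$. After a time translation, $X$ is the required minimizer.

Finally, $g(m)=\theta w^2/4$. On $v=0$, \eqref{eq:saddle} gives the first relation. On the two arcs of $\{t=t^*\}$ that leave the origin, we have $|\nabla t|\approx w\approx s$. Thus, $|X|\approx w^3$, which gives the second.
\end{proof}

By the proof of Corollary \ref{cor}, any improvement of \eqref{eq:lip} or \eqref{eq:hol} of the kind described after Theorem \ref{thm:main} would pass to this minimizer. Hence, no such improvement holds uniformly in $N$.

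\begin{rem}\label{rem:AB}
For $V=0$, the Aronson--B\'enilan quantity is $R_i\Delta_hp_i=\ddot\xi_i/\xi_i$. A lower bound that is uniform in $N$ near $t^*$ would give $\xi_{tt}\ge-C\xi$ in the limit, that is, $g(m)_{xx}\ge-C$ in $\{m>0\}$. Then, $g(m(x,t^*))=O(|x|)$, contrary to Proposition \ref{pro:ex}.
\end{rem}

\section{Conclusion}

We determined what the displacement convexity of \cite{DDGR} becomes for a single gap. It holds term by term exactly when the pressure is concave, and this can be read off from the data exactly when the coupling satisfies (A3). For general data, each $g(R_i)$ is still Lipschitz in time, uniformly in $N$, and a population that splits in two attains this rate.

Both theorems use the quadratic Hamiltonian, whereas \cite{DDGR} allows general convex ones. In that case, the coefficients of \eqref{eq:gap} depend on the velocities, which may jump across a vacuum. We do not know whether Theorem \ref{thm:main} remains true there.

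\end{document}
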